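# On Relative Loss Bounds for Min-Max Prediction with Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster studied the prediction that would be min-max optimal in on-line linear regression if the current trial were the last one. With square loss and bounded instances and outcomes, using it in each of $T$ trials gives relative loss $O(\ln T)$. A natural way to improve this rule is to plan $k$ trials ahead, against all instances from a known bounded set. We show that this destroys the logarithmic bound. For every fixed $k\ge2$, every dimension $n\ge2$ and every compact instance set with the origin in its interior, the worst-case relative loss of the $k$-step rule is $\Theta(\sqrt T)$. For a cube of fixed dimension $n\ge2$ we prove the lower bound $c\sqrt T/k^{9/2}-C$, so a lookahead of $T^{1/9-\varepsilon}$ trials is still worse than a lookahead of one. For instances on the coordinate axes and one fixed regularization constant, an explicit sequence gives relative loss at least $c\sqrt{nT}-Cn$ for all $2\le k\le n$.

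## 1 Introduction

On-line linear regression is a game between *Learner* and *Nature*. Both know a compact set $\mathcal X\subset\mathbb R^n$ with $0\in\mathcal X$ and a bound $Y>0$.

FOR $t=1,\dots,T$
  Nature reveals $x_t\in\mathcal X$
  Learner predicts $\hat y_t\in\mathbb R$
  Nature reveals $y_t\in[-Y,Y]$
END FOR

Given $a>0$, the *relative loss* of Learner is
$$R_T:=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{w\in\mathbb R^n}\Big(a\|w\|^2+\sum_{t=1}^T(y_t-w\cdot x_t)^2\Big).\tag{1}$$
We write $e_i$ for the unit vectors, $x[i]$ for the coordinates of $x$, and $|A|$ for the determinant of $A$. Further,
$$X:=\max_{x\in\mathcal X}\|x\|,\qquad A_t:=aI+\sum_{s\le t}x_sx_s^\top,\qquad b_t:=\sum_{s\le t}y_sx_s .$$

The predictions $b_{t-1}^\top A_t^{-1}x_t$ of Vovk [14] and of Azoury and Warmuth [2] guarantee
$$R_T\le Y^2\ln|A_T/a|\le nY^2\ln\Big(1+\frac{TX^2}{an}\Big).\tag{2}$$
Forster [4] gave a short proof of (2) and explained where these predictions come from. After clipping to $[-Y,Y]$, they minimize the worst-case value of (1) under the pretence that the game ends with the current trial. He suggested that predictions with such an optimality property might also be good over long sequences.

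Can this rule be improved by looking further ahead? Let the *$k$-step rule* make, in every trial, the prediction that would be min-max optimal if exactly $k$ trials remained, including the current one. This prediction is unique (Lemma 1). Let $\mathcal R_k(T)$ be the supremum of the rule's relative loss over all sequences of $T$ trials.

Both extremes are good. The case $k=1$ is Forster's rule. Looking ahead exactly to trial $T$ gives the min-max strategy, whose worst case is at least as good. We show that lookaheads between these extremes can be much worse.

- For all $k$ we have $\mathcal R_k(T)=O(k\sqrt T)$, with the other parameters fixed (Theorem 1).
- For instances on the coordinate axes, $X=1$ and $a=9$, we have $\mathcal R_k(T)\ge Y^2(c\sqrt{nT}-Cn)$ for all $2\le k\le n$, with absolute constants (Theorem 2).
- If $n\ge2$ and $0$ is an interior point of $\mathcal X$, then $\mathcal R_k(T)=\Theta(\sqrt T)$ for every fixed $k\ge2$ and all $a,Y>0$ (Theorem 3). This is the main result.
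- For cubes with $n\ge2$, we have $\mathcal R_k(T)\ge Y^2(c\sqrt T/k^{9/2}-C)$ for all $k\ge2$, with constants independent of $k$ and $T$ (Theorem 4).

Earlier work has mostly treated the two extremes. Logarithmic bounds for other last-step rules were proved by Takimoto and Warmuth [12], Kotłowski and Grünwald [7], and Moroshko and Crammer [10]. Luo and Schapire [8] give games with linear losses in which the last-step rule itself fails. Exact min-max strategies are known for a constant instance [13] and, under additional constraints, for instances that are known in advance [3] or obey a budget [9]. Logarithmic lower bounds for arbitrary learners are given in [5, 14].

Watanabe and Roos [15] consider a $k$-step rule for multinomial models with log loss. That deeper search can give worse decisions is known for game trees with heuristic evaluations [11]. We are not aware of earlier bounds for the $k$-step rule in regression with adversarial instances.

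Two ideas are borrowed. Abernethy, Agarwal, Bartlett and Rakhlin [1] express the value of a game through randomized strategies of Nature, and they relate non-differentiability to rates of order $\sqrt T$. Our alternating outcomes imitate the classical example against Follow the Leader. The new point is that lookahead itself creates the non-differentiability, in a game whose value is logarithmic.

## 2 The $k$-Step Rule with Square Loss

In this section we calculate the predictions of the $k$-step rule and prove the upper bound. Rescaling the outcomes multiplies (1) by $Y^2$, so all calculations are done for $Y=1$. Let $\mathrm{clip}(z)$ be the point of $[-1,1]$ nearest to $z$.

A *state* is a pair $(A,b)$ with $A$ positive definite. Its *weight vector* is $w=A^{-1}b$. Put $U_0(A,b):=b^\top A^{-1}b$. The minimum in (1) equals $\sum_t y_t^2-U_0(A_T,b_T)$ by [4, Lemma 1]. Hence
$$R_T=\sum_{t=1}^T(\hat y_t^2-2y_t\hat y_t)+U_0(A_T,b_T).\tag{3}$$
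We call $\hat y_t^2-2y_t\hat y_t$ the *cost* of trial $t$. Every cost is at least $-1$, and $R_T$ is at least the total cost.

The value of the game with $j$ remaining trials is defined by
$$U_{j+1}(A,b):=\max_{x\in\mathcal X}\ \min_{p\in\mathbb R}\ \max_{|y|\le1}\Big(p^2-2yp+U_j(A+xx^\top,b+yx)\Big).\tag{4}$$
The $k$-step rule predicts the minimizing $p$ for $j=k-1$, $(A,b)=(A_{t-1},b_{t-1})$ and $x=x_t$. We use the abbreviations $A':=A+xx^\top$ and $V_j:=U_j-U_0$, and the function
$$S(\xi,\xi'):=\max_{|p|\le1}\Big(\frac{1+p}2\,\xi+\frac{1-p}2\,\xi'-p^2\Big).\tag{5}$$
It is symmetric, convex and nondecreasing, and $S(\xi+z,\xi'+z)=S(\xi,\xi')+z$.

**Lemma 1.** *Each $U_j$ is continuous, and it is convex and even in $b$. Let $\xi_\pm:=U_j(A',b\pm x)$. The inner min-max in (4) equals $S(\xi_+,\xi_-)$. The minimum in (4) and the maximum in (5) are both attained only at*
$$p=\mathrm{clip}\big((\xi_+-\xi_-)/4\big).\tag{6}$$

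*Proof.* Use induction on $j$. By convexity only $y=\pm1$ matters. With $z=(\xi_+-\xi_-)/4$, the maximum over $y$ is $(\xi_++\xi_-)/2+p^2+2|z-p|$. This is strictly convex in $p$ and minimal at $\mathrm{clip}(z)$. Its minimum equals $(\xi_++\xi_-)/2+\max_{|p|\le1}(2pz-p^2)$, which is (5). The properties of $U_{j+1}$ follow from those of $S$ and the compactness of $\mathcal X$. □

The instance $0$ gives prediction $0$ and cost $0$. Thus $\mathcal R_k(T)$ is nonnegative and nondecreasing in $T$. The instances $x$ and $-x$ have the same value in (4), so we may change the sign of an instance when calculating $U_j$.

Let $h:=x^\top A'^{-1}x$ and $m:=w\cdot x$. The Sherman–Morrison formula gives
$$b^\top A'^{-1}x=(1-h)m,\qquad b^\top A'^{-1}b=U_0(A,b)-(1-h)m^2,\qquad A'^{-1}(b+yx)=w+(y-m)A'^{-1}x .\tag{7}$$
Therefore (6) can be written as
$$p=\mathrm{clip}\big((1-h)m+d\big),\qquad d:=\tfrac14\big(V_j(A',b+x)-V_j(A',b-x)\big),\tag{8}$$
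where $(1-h)m$ is Vovk's prediction. It also follows from (7) that
$$\rho(x):=S\big(U_0(A',b+x),U_0(A',b-x)\big)-U_0(A,b)\le h-h(1-h)m^2,\tag{9}$$
with equality if $|m|\le1$.

The bound on the instances is what makes lookahead matter. Suppose that $n\ge2$ and that (4) takes the supremum over all of $\mathbb R^n$. Long instances orthogonal to $w$ give $\sup\rho=1$ in every state. Then $V_j\equiv j$ and $d=0$, so every $k$-step rule coincides with Forster's rule.

A *plan* of depth $j$ assigns an instance $x^{(l)}\in\mathcal X$ and a number $p^{(l)}\in[-1,1]$ to every sign sequence $y^{(1)},\dots,y^{(l-1)}$, for $1\le l\le j$. The outcome $y^{(l)}\in\{\pm1\}$ is drawn with conditional mean $p^{(l)}$. Started at $(A,b)$, the plan generates states $(A^{(l)},b^{(l)})$ with weight vectors $w^{(l)}$. Its *payoff* and its *drift* are
$$\mathbb E\Big[U_0(A^{(j)},b^{(j)})-\sum_l (p^{(l)})^2\Big]\qquad\text{and}\qquad g:=\mathbb E\,w^{(j)}-w .$$
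We call a plan *optimal* if at every node it uses a maximizer of (4) and the number (6). Substituting (5) into (4) repeatedly shows that $U_j(A,b)$ is the largest payoff of any plan, and that optimal plans attain it.

**Lemma 2.**

*(a) If $g$ is the drift of an optimal plan, then $2(w+g)$ is a subgradient of $U_j(A,\cdot)$ at $b$. In particular, the derivative of $s\mapsto V_j(A,b+sz)$ at $0$ equals $2g\cdot z$ whenever it exists.*

*(b) This drift satisfies $|g\cdot z|\le jX\|A^{-1}z\|$ for all $z\in\mathbb R^n$.*

*(c) Suppose that $\|w^{(j)}\|\le K$ for all plans started in a convex set of states. On this set, $U_j$ is Lipschitz with constant $2K$ in $b$ and with constant $K^2$ in $A$ (spectral norm).*

*Proof.* The payoff of a fixed plan is convex in $b$. Its gradient is $2\,\mathbb Ew^{(j)}$ in $b$ and $-\mathbb E\,w^{(j)}w^{(j)\top}$ in $A$. This gives (a) and (c).

For (b), let $\varepsilon_l:=y^{(l)}-w^{(j)}\cdot x^{(l)}$. Then
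$$U_0(A^{(j)},b^{(j)})=2w^{(j)}\cdot b-w^{(j)\top}Aw^{(j)}+\sum_l(1-\varepsilon_l^2)\le U_0(A,b)+j-\sum_l\varepsilon_l^2 .$$
The plan consisting of zeros has payoff $U_0(A,b)$. An optimal plan therefore has $\mathbb E\sum_l\varepsilon_l^2\le j$, and hence $\mathbb E\sum_l|\varepsilon_l|\le j$. The claim follows from $w^{(j)}-w=A^{-1}\sum_l\varepsilon_lx^{(l)}$. □

By (a), the correction $d$ in (8) is an average of values $g\cdot x$ at the states $(A',b+sx)$, $|s|\le1$.

**Theorem 1.** *For every $k\ge1$,*
$$\mathcal R_k(T)\le nY^2\ln\Big(1+\frac{TX^2}{an}\Big)+4(k-1)Y^2X\sqrt{\frac{nT}{a}} .$$

*Proof.* By (8), the loss in trial $t$ exceeds that of Vovk's prediction by at most $4|d|$. By Lemma 2, $|d|\le(k-1)X\|A_t^{-1}x_t\|$. Lemma 2 of [4] implies $A_t^{-1}x_tx_t^\top A_t^{-1}\preceq A_{t-1}^{-1}-A_t^{-1}$. Taking traces and summing gives $\sum_t\|A_t^{-1}x_t\|^2\le n/a$. Now apply the Cauchy–Schwarz inequality and (2). □

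From now on $j:=k-1\ge1$. A *pair* with instance $x$ consists of two consecutive trials $(x,+1)$ and $(x,-1)$. It leads from $(A,b)$ to $(A+2xx^\top,b)$.

**Lemma 3.** *Suppose that neither prediction in a pair is clipped. Let $G$ be a convex function whose one-sided derivatives at $0$ differ by at least $J$. If*
$$|U_j(A+ixx^\top,b+sx)-G(s)|\le\varepsilon\qquad\text{for } i\in\{1,2\},\ s\in[-1,2],$$
*then the pair has total cost at least $J/2-2\varepsilon$.*

*Proof.* If the predictions are $p$ and $p'$, the cost is at least $2(p'-p)$. By (6),
$$4(p'-p)\ge\big(G(2)-G(1)\big)-\big(G(0)-G(-1)\big)-4\varepsilon\ge J-4\varepsilon .\qquad\square$$

At a corner of $U_j$, a pair with an instance of length $\delta$ thus has cost of order $\delta$, while it changes the state only by order $\delta^2$. All three lower bounds exploit this difference.

## 3 Instances on the Coordinate Axes

In this section $\mathcal X=\{se_i:|s|\le1,\ 1\le i\le n\}$, and the values we need can be calculated exactly. Let $A=\mathrm{diag}(\alpha_1,\dots,\alpha_n)$ and $b=(\beta_1,\dots,\beta_n)^\top$. Then (9) reads
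$$\rho(se_i)\le h-h^2\beta_i^2/\alpha_i,\qquad h=s^2/(\alpha_i+s^2).\tag{10}$$
If $|\beta_i|\le\alpha_i$, then $\rho(e_i)=\mu(\alpha_i,\beta_i)$, where
$$\mu(\alpha,\beta):=\frac1{\alpha+1}-\frac{\beta^2}{\alpha(\alpha+1)^2}.\tag{11}$$

**Lemma 4.** *Let $\lambda\ge10$ and $j\le n$. Suppose that $\alpha_i\in[\lambda,\lambda+\frac18]$ and $|\beta_i|\le\frac32$ for all $i$. Then $V_j(A,b)$ is the sum of the $j$ largest numbers $\mu_i:=\mu(\alpha_i,\beta_i)$.*

*Proof.* Nature obtains this sum by using each of the corresponding unit vectors once.

For the converse, let $\nu$ be the $j$-th largest $\mu_i$. From $1/\mu_i\le\alpha_i+\frac54$ we get $\nu\ge1/(\lambda+\frac32)$. Give coordinate $i$ the *credit* $(\mu_i-\nu)_+$ until it is first used. Afterwards give it the credit $\psi(\alpha):=(\frac1{\alpha+1}-\nu)_+$, where $\alpha$ is its current diagonal entry.

We claim that in every reachable state, $V_l$ is at most $l\nu$ plus the total credit. Credits do not depend on the outcomes. By induction on $l$ it therefore suffices to show
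$$\rho(se_i)+\psi(\alpha+s^2)\le\nu+(\text{current credit of }i).$$
If $\psi(\alpha+s^2)>0$, then $s^2<\frac12$, and the left side is at most $\frac1{2\lambda}+\frac1{\lambda+1}-\nu\le\nu$. Otherwise we use (10). For a used coordinate it gives $\rho\le\frac1{\alpha+1}$. For an unused one it gives $\rho\le\mu_i$, because the bound in (10) increases with $h\in[0,1]$.

In the initial state, $j\nu$ plus the total credit is the asserted sum. □

**Theorem 2.** *There are absolute constants $c,C>0$ such that for this instance set, $a=9$, all $2\le k\le n$ and all $T$,*
$$\mathcal R_k(T)\ge Y^2\big(c\sqrt{nT}-Cn\big).$$

*Proof.* We may assume $T\ge17n$, since otherwise the bound is negative for large $C$. Let $N:=\lfloor(T-n)/(2n)\rfloor$ and $\delta:=(2N)^{-1/2}\le\frac14$.

Nature begins with the trials $(e_i,+1)$, $i=1,\dots,n$, at total cost at least $-n$. It then plays $N$ rounds. Each round contains one pair with instance $\delta e_i$ for every $i$. During a round, all diagonal entries lie in $[\lambda,\lambda+2\delta^2]$ for some $\lambda\in[10,11]$.

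Consider the pair for coordinate $i$. By Lemma 4, as a function of $(\alpha_i,\beta_i)$,
$$U_j=K+\beta_i^2/\alpha_i+\max\big(\mu(\alpha_i,\beta_i),\mu^*\big).$$
Here $K$ is constant, and $\mu^*=\mu(\lambda,1)+O(\delta^2)$ is the $j$-th largest of the other $n-1$ numbers. This formula shows that no prediction is clipped. Lemma 3 applies with
$$G(s)=K+(1+s\delta)^2/\lambda+\max\big(\mu(\lambda,1+s\delta),\mu(\lambda,1)\big),\qquad J=\frac{2\delta}{\lambda(\lambda+1)^2},$$
and $\varepsilon=O(\delta^2)$, with absolute constants. The $nN$ pairs therefore cost at least $nN\delta/1584-O(n)$. □

For fixed $k$ and large $T/n$, this matches Theorem 1 in both $n$ and $T$. For $k=n\approx T^{1-\varepsilon}$ it gives relative loss $\Omega(T^{1-\varepsilon/2})$, whereas Forster's rule has $O(T^{1-\varepsilon}\ln T)$.

## 4 General Instance Sets

Now let $n\ge2$, let $0$ be an interior point of $\mathcal X$, and fix $k\ge2$. We can no longer calculate $U_j$. Instead we find states in which Nature has essentially two good instances. The slope of $V_j$ is then confined to small neighbourhoods of finitely many values, so it must jump.

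Equations (3) and (4) are invariant under $x\mapsto Hx$, $A\mapsto HAH^\top$, $b\mapsto Hb$ for invertible $H$. The initial matrix $aI$ becomes some positive definite matrix $A_0$. By John's theorem [6], the ellipsoid of least volume containing a symmetric convex body touches it in points that span $\mathbb R^n$. We apply this to the convex hull of $\mathcal X\cup-\mathcal X$. The contact points are extreme points, so they lie in $\mathcal X\cup-\mathcal X$.

We may therefore assume that $\mathcal X$ lies in the unit ball and contains two unit vectors
$$u=(u[1],u[2],0,\dots,0)^\top,\qquad v=(u[1],-u[2],0,\dots,0)^\top,\qquad u[1],u[2]>0 .$$
Define
$$\eta:=\frac1{4-2u[1]^2},\qquad M:=\mathrm{diag}\big(1+\eta,1,\tfrac12,\dots,\tfrac12\big),\qquad w^*:=\tfrac12e_1,$$
$$f(x,w):=(x^\top Mx)\big(1-(w\cdot x)^2\big),\qquad F(w):=\max_{x\in\mathcal X}f(x,w).$$

**Lemma 5.** *The maximizers of $f(\cdot,w^*)$ on the unit ball are exactly $\pm u$ and $\pm v$.*

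*Proof.* With $s=x[1]^2$ we have $f(x,w^*)\le(1+\eta s)(1-s/4)$. Equality holds exactly for the unit vectors in the span of $e_1,e_2$. The right side has its unique maximum at $s=2-1/(2\eta)=u[1]^2$. □

For a large number $\Lambda$ let $L:=\sqrt\Lambda$, and consider the states
$$A(\tau):=\Lambda M^{-1}+\tau e_2e_2^\top,\qquad b(r):=\Lambda M^{-1}w^*+re_2,\qquad 0\le\tau\le1,\quad |r|\le L .\tag{12}$$
Their weight vectors are $w^*+\frac r{\Lambda+\tau}e_2$. Their values of $U_0$ are a constant plus $\frac{r^2}{\Lambda+\tau}$.

**Lemma 6.** *For every sufficiently large $\Lambda$ there are $\theta\in\mathbb R$ and $\gamma>0$ with the following property. For each $\tau\in[0,1]$ there is $r^*_\tau\in[-L/2,L/2]$ such that*
$$\phi_\tau(r):=V_j(A(\tau),b(r))-2\theta r$$
*has derivative at most $-2\gamma$ almost everywhere on $(-L,r^*_\tau)$, and at least $2\gamma$ almost everywhere on $(r^*_\tau,L)$.*

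*Proof.* Let $\Lambda\to\infty$. Call a state *near* if $A=\Lambda M^{-1}+O(1)$ and $b=\Lambda M^{-1}w^*+O(\sqrt\Lambda)$. All estimates are uniform once these implied constants are fixed.

The states (12) are near, and a bounded number of trials preserves nearness. In a near state,
$$A^{-1}=M/\Lambda+O(\Lambda^{-2}),\qquad w=w^*+O(\Lambda^{-1/2}),\qquad |m|\le\tfrac12+o(1).$$
By (7), one trial changes $w$ by $O(1/\Lambda)$.

*Step 1: the instances of an optimal plan.* We claim that $V_l=lF(w)/\Lambda+O(\Lambda^{-2})$ in near states, for $l\le j$. This is trivial for $l=0$. Assume it for $l$. Since $F$ is locally Lipschitz, the properties of $S$ and (9) give
$$S\big(U_l(A',b+x),U_l(A',b-x)\big)=U_0(A,b)+\frac{f(x,w)+lF(w)}\Lambda+O(\Lambda^{-2}).$$
Maximizing over $x$ proves the claim for $l+1$. It also shows that every instance $x$ of an optimal plan satisfies
$$f(x,w)\ge F(w)-O(1/\Lambda),\tag{13}$$
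where we may take for $w$ the weight vector at the root.

By Lemma 5 and compactness, each such instance is, after a change of sign, within $o(1)$ of $u$ or of $v$. Put $\sigma^{(l)}:=-1$ in the first case and $\sigma^{(l)}:=+1$ in the second.

*Step 2: the drift.* By (7),
$$g=\sum_l\mathbb E\big[(p^{(l)}-m^{(l)})\,(A^{(l)})^{-1}x^{(l)}\big],\qquad m^{(l)}:=w^{(l-1)}\cdot x^{(l)} .\tag{14}$$
Lemma 2(b) gives $d=O(1/\Lambda)$ in (8). Thus nothing is clipped, and $p^{(l)}-m^{(l)}=O(1/\Lambda)$. By (14), all optimal plans of depth at most $j$ at near states have $g=O(\Lambda^{-2})$.

This improves the bound on $d$ to $O(\Lambda^{-2})$, so $p-m=-hm+O(\Lambda^{-2})$ at every node. Inserting this into (14) yields
$$\Lambda^2g[2]=-\sum_l\mathbb E\big[(x^{(l)\top}Mx^{(l)})\,(w^*\cdot x^{(l)})\,x^{(l)}[2]\big]+o(1)=\kappa\sum_{l=1}^j\mathbb E\,\sigma^{(l)}+o(1),\tag{15}$$
where $\kappa:=\frac12(u^\top Mu)\,u[1]u[2]>0$.

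*Step 3: a forbidden interval.* At every node, $p^{(l)}=u[1]/2+o(1)$. There are only finitely many assignments of signs $\sigma^{(l)}$ to the nodes. Let $Z$ be the set of values of $\kappa\sum_l\mathbb E\sigma^{(l)}$ for these assignments when the outcomes are independent with mean exactly $u[1]/2$. This finite set contains $\pm\kappa j$ and does not depend on $\Lambda$. By (15), $\Lambda^2g[2]$ is within $o(1)$ of $Z$.

Choose $\theta_0\in(-\kappa j,\kappa j)\setminus Z$, and let $2\gamma_0$ be its distance from $Z$. Put $\theta:=\theta_0/\Lambda^2$ and $\gamma:=\gamma_0/\Lambda^2$. For large $\Lambda$, Lemma 2(a) gives
$$|\phi_\tau'(r)|=2\,|g[2]-\theta|\ge2\gamma\tag{16}$$
wherever the derivative exists.

*Step 4: the slope crosses this interval.* Let $r\in[L/2,L]$. Then $\omega:=r/(\Lambda+\tau)$ has exact order $\Lambda^{-1/2}$, and
$$f(x,w)=f(x,w^*)-\omega\,(x^\top Mx)\,x[1]x[2]+O(1/\Lambda).$$
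Thus $F(w)\ge f(v,w)\ge F(w^*)+\kappa\omega$, whereas $f(x,w)\le F(w^*)$ for $x\in\mathcal X$ close to $u$. By (13), all signs $\sigma^{(l)}$ equal $+1$, and so $\phi_\tau'(r)>0$ wherever it exists. In the same way, $\phi'_\tau<0$ on $[-L,-L/2]$.

Finally, $\phi_\tau(r)+r^2/(\Lambda+\tau)$ is convex. Hence $\phi'_\tau$ exists outside a countable set, and $\phi_\tau'(r')\ge\phi_\tau'(r)-2(r'-r)/\Lambda$ for $r'>r$. Together with (16), this shows that $\phi'_\tau$ cannot pass from positive to negative values. It therefore changes sign exactly once. □

The corner $r^*_\tau$ may move as $\tau$ grows. Nature follows it by always pushing the state downhill on $\phi_\tau$.

**Theorem 3.** *Let $n\ge2$, let $\mathcal X\subset\mathbb R^n$ be compact with $0$ in its interior, and let $a,Y>0$. For every fixed $k\ge2$,*
$$\mathcal R_k(T)=\Theta(\sqrt T)\qquad(T\to\infty).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $\Lambda$ as in Lemma 6 with $\Lambda M^{-1}\succ A_0$. Implied constants may now depend on everything except $T$.

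Nature first moves to the state $(A(0),b(0))$. It plays the trial $(b(0)/N_0,+1)$ exactly $N_0$ times. For large $N_0$ this instance lies in $\mathcal X$, and $A(0)-A_0-b(0)b(0)^\top/N_0$ is positive definite. That matrix is a finite sum of terms $2xx^\top$ with short vectors $x$, which Nature plays as pairs. The number $T_0$ of trials used does not depend on $T$.

Number the remaining $N:=T-T_0$ trials from $1$. In all of them Nature uses the instance $\delta e_2$ with $\delta:=N^{-1/2}$. After trial $t$ the state is $(A(t\delta^2),b(r_t))$, where $r_t=r_{t-1}+y_t\delta$ and $r_0=0$. Let
$$D_\tau(r):=\tfrac14\big(\phi_\tau(r+\delta)-\phi_\tau(r-\delta)\big),\qquad \Delta_t:=D_{t\delta^2}(r_{t-1}).$$
Nature chooses $y_t=-1$ if $\Delta_t>0$, and $y_t=+1$ otherwise. By Lemma 6 this keeps $|r_t|\le L/2+2\delta$ for large $T$. By (6),
$$\hat y_t=\frac{r_{t-1}\delta}{\Lambda+t\delta^2}+\theta\delta+\Delta_t .$$
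This is $O(\delta)$, so it is not clipped. Since $2y_t\delta r_{t-1}=r_t^2-r_{t-1}^2-\delta^2$, the total cost of these trials is at least
$$-2\sum_ty_t\hat y_t\ \ge\ 2\sum_t|\Delta_t|-2\theta r_N-\sum_t\frac{r_t^2-r_{t-1}^2}{\Lambda+t\delta^2}\ \ge\ 2\sum_t|\Delta_t|-O(1).\tag{17}$$
The last step is summation by parts.

Next we show that, throughout the range visited,
$$|D_\tau(r)|+|D_\tau(r+\delta)|\ge\gamma\delta .\tag{18}$$
If $r^*_\tau\le r$, then $D_\tau(r+\delta)\ge\gamma\delta$. If $r^*_\tau\ge r+\delta$, then $D_\tau(r)\le-\gamma\delta$. In the remaining case,
$$4\big(D_\tau(r+\delta)-D_\tau(r)\big)=\big(\phi_\tau(r+2\delta)-\phi_\tau(r+\delta)\big)+\big(\phi_\tau(r-\delta)-\phi_\tau(r)\big)\ge4\gamma\delta .$$

By Lemma 2(c), increasing $\tau$ by $\delta^2$ changes $\phi_\tau$ by $O(\delta^2)$. As $|r_t-r_{t-1}|=\delta$, inequality (18) gives $|\Delta_t|+|\Delta_{t+1}|\ge\gamma\delta-O(\delta^2)$. Summing over odd $t$ and using (17), we obtain $R_T\ge\gamma\sqrt T-O(1)$. □

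## 5 Growing Lookahead on the Cube

The proof of Theorem 3 gives a poor dependence on $k$, because the set $Z$ can be very large. In this section we take $\mathcal X$ to be a cube, which corresponds to the coordinatewise bound on the instances in [4]. Here the two good instances can be made to act independently. Nature can then postpone its only real decision to the last step, and this produces a corner whose size is inverse polynomial in $k$.

**Theorem 4.** *Let $n\ge2$ and $\mathcal X=[-B,B]^n$ with $B>0$. There are $c,C>0$, depending only on $n$ and $a/B^2$, such that for all $k\ge2$ and all $T$,*
$$\mathcal R_k(T)\ge Y^2\Big(c\,\frac{\sqrt T}{k^{9/2}}-C\Big).$$

*Proof.* Rescale so that $B=1$. Let $\Lambda:=C_0k^2$, where $C_0$ is sufficiently large in terms of $n$ and $a$. Implied constants depend only on $n$.

Let $u:=(1,1,\dots,1)^\top$ and $v:=(-1,1,\dots,1)^\top$. Let $P$ be the orthogonal projection onto the orthogonal complement of their span, and put
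$$A(\alpha,\alpha'):=\alpha uu^\top+\alpha'vv^\top+8n\Lambda P,\qquad b(\beta,\beta'):=\beta u+\beta'v .$$
In such a state,
$$U_0=\beta^2/\alpha+\beta'^2/\alpha',\qquad w\cdot u=\beta/\alpha,\qquad w\cdot v=\beta'/\alpha'.$$
Let $q:=\lceil(j-1)/2\rceil$ and $q':=\lfloor(j-1)/2\rfloor$. We exhibit a corner of $U_j$ at each of the states
$$\big(A(\lambda-q,\lambda-q'),\ b(q+1,q'+1)\big),\qquad \lambda\in[\Lambda,2\Lambda].\tag{19}$$

Write $\bar A:=A(\lambda,\lambda)$. All states within $O(k)$ trials of (19) have $A=\bar A+O(k)$ and $b=O(k)$, and therefore $w=O(k/\Lambda)$. By Lemma 2(c), the functions $U_l$, $l\le j$, have Lipschitz constants $O(k/\Lambda)$ in $b$ and $O(k^2/\Lambda^2)$ in $A$ there. In particular, all numbers (6) are $O(k/\Lambda)$ and are not clipped.

*Step 1: only $\pm u$ and $\pm v$ are optimal in these states.* Take an optimal plan of depth $l\le j$, and vary its first instance $x$ while keeping everything else fixed. The gradient of the payoff in $x$ is $2\,\mathbb E[(y^{(1)}-w^{(l)}\cdot x)\,w^{(l)}]$. We have $w^{(l)}=\bar A^{-1}b^{(l)}+O(k^2/\Lambda^2)$ and
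$$\mathbb E[y^{(1)}b^{(l)}]=x+p^{(1)}b+\sum_{i\ge2}\mathbb E[y^{(1)}p^{(i)}x^{(i)}]=x+O(k^2/\Lambda).$$
So the gradient is $2\bar A^{-1}x+O(k^2/\Lambda^2)$. The payoff is therefore $x^\top\bar A^{-1}x$ plus a function with Lipschitz constant $O(1/(C_0\Lambda))$.

Let $\bar x$ be the mean of $x[2],\dots,x[n]$. Let $x^*\in\{\pm u,\pm v\}$ have the sign of $x[1]$ in its first coordinate and the sign of $\bar x$ in the others. Since $\|Px\|^2\le(n-1)(1-\bar x^2)$,
$$\lambda\,x^\top\bar A^{-1}x=\frac{x[1]^2+\bar x^2}2+\frac{\lambda\|Px\|^2}{8n\Lambda}\le1-\frac{1-x[1]^2}2-\frac{1-\bar x^2}4\le1-\frac{\|x-x^*\|}{4n}.$$
Equality holds at $x=x^*$. For large $C_0$, replacing any other $x$ by $x^*$ strictly increases the payoff. After changes of sign, optimal plans thus use only $u$ and $v$.

*Step 2: the decision can be postponed.* As in the game with a constant instance [13], define
$$W_0(\alpha,\beta):=\beta^2/\alpha,\qquad W_{l+1}(\alpha,\beta):=S\big(W_l(\alpha+1,\beta+1),W_l(\alpha+1,\beta-1)\big).$$
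Since $S$ commutes with adding constants, a fixed sequence of $l$ instances $u$ and $l'$ instances $v$ has value $W_l(\alpha,\beta)+W_{l'}(\alpha',\beta')$, whatever their order. In our range, $W_1-W_0$ is the function $\mu$ of (11).

A state reached from (19) with $l$ steps left satisfies $\alpha+\alpha'+l=2\lambda+1$. We claim that
$$U_l=W_0(\alpha,\beta)+W_l(\alpha',\beta')\qquad\text{if }\alpha\ge\lambda+1.\tag{20}$$
By induction on $l$, it suffices to show $(W_l-W_{l-1})(\alpha',\beta')\ge\mu(\alpha,\beta)$. The right side is at most $1/(\lambda+2)$. By monotonicity of $S$, the left side is at least the minimum of $\mu(\alpha'+l-1,\beta'')$ over $|\beta''-\beta'|\le l-1$. As $\alpha'+l\le\lambda$, this minimum is at least $1/\lambda-O(k^2/\Lambda^3)$. This proves (20) for large $C_0$.

Now suppose $\alpha=\lambda>\alpha'$, so that $l\ge2$. By (20), playing $u$ has value $W_1(\alpha,\beta)+W_{l-1}(\alpha',\beta')$. The fixed sequence $v,\dots,v,u$ has the same value. Hence $v$ is an optimal move. The same holds with $u$ and $v$ exchanged.

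There is therefore an optimal plan at (19) whose first $j-1$ steps use $u$ exactly $q$ times and $v$ exactly $q'$ times on every branch. Before its last step, $\alpha=\alpha'=\lambda$.

*Step 3: ties in the last step.* Split the first $j-1$ outcomes of this plan into the subsequence belonging to $u$ and the subsequence belonging to $v$. The branch can be reconstructed from the two subsequences, so this is a bijection onto $\{\pm1\}^q\times\{\pm1\}^{q'}$. Every branch has probability at least $2^{-(j-1)}(1-O(k/\Lambda))^k\ge2^{-j}$.

If both subsequences contain exactly $i$ plus signs, then $\beta=\beta'=2i+1$ before the last step. Hence
$$\mathbb E\big[\beta\,\mathbf 1\{\beta=\beta'\}\big]\ge2^{-j}\sum_i(2i+1)\binom qi\binom{q'}i=2^{-j}\binom{q+q'}q\Big(1+\frac{2qq'}{q+q'}\Big)\ge c_1\sqrt k\tag{21}$$
for an absolute constant $c_1>0$. We have used Vandermonde's identity, and the fraction is read as $0$ for $k=2$.

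When $\beta=\beta'$, both $u$ and $v$ are optimal last instances. If $v$ is used, the final value of $w\cdot u$ is $\beta/\lambda$. If $u$ is used, then $p=\beta/(\lambda+1)$, and the conditional mean of this value is
$$\frac{\beta+p}{\lambda+1}=\frac\beta\lambda-\frac\beta{\lambda(\lambda+1)^2}.$$
Compare the optimal plan that resolves all these ties in favour of $u$ with the one that resolves them in favour of $v$. By Lemma 2(a) and (21), the one-sided derivatives of $s\mapsto U_j(A,b+su)$ at the state (19) differ by at least
$$J_0:=c_2\sqrt k/\Lambda^3,$$
where $c_2>0$ is absolute. The same holds for the direction $v$.

*Step 4: the sequence.* Nature first uses $O(\Lambda)$ pairs to move from $(aI,0)$ to $(A(\Lambda-2q-1,\Lambda-2q'-1),0)$. This is possible because the difference of the two matrices is positive semidefinite and has trace $O(\Lambda)$. Since $U_j$ is even and convex in $b$, the first prediction in each of these pairs is $0$ and the second is nonnegative. So their cost is nonnegative.

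Next come $q+1$ trials $(u,+1)$ and $q'+1$ trials $(v,+1)$. They have total cost at least $-O(k^2/\Lambda)$, and they lead to (19) with $\lambda=\Lambda$.

We may assume that $T$ exceeds a large multiple of $\Lambda$, since otherwise the asserted bound is negative for large $C$. Let $N:=\lfloor T/8\rfloor$ and $\delta:=\sqrt{\Lambda/(2N)}\le1$. Nature plays $N$ rounds, each consisting of a pair with instance $\delta u$ and a pair with instance $\delta v$. A round leads from (19) back to (19), with $\lambda$ increased by $2\delta^2$.

Lemma 3 applies to both pairs. We take for $G$ the restriction of $U_j$ at (19) to the corresponding line, so that $J=\delta J_0$ and $\varepsilon=O(\delta^2k^2/\Lambda^2)$. The total cost of the rounds is at least
$$N\delta J_0-O\Big(\frac{N\delta^2k^2}{\Lambda^2}\Big)=\frac{c_2\sqrt{kN/2}}{\Lambda^{5/2}}-O(1).$$
Since $\Lambda=C_0k^2$, the theorem follows. □

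## 6 Conclusion

The logarithmic relative loss of Forster's rule does not extend to longer lookahead. With $k=1$, Learner predicts with difference quotients of the smooth function $U_0$. With $k\ge2$, the maximum over future instances gives the value function corners, and Nature can oscillate across them with short instances. For $n\ge2$ and compact instance sets with the origin in their interior, this raises the worst-case relative loss from $O(\ln T)$ to $\Theta(\sqrt T)$ for every fixed $k\ge2$. Up to a constant factor, the square loss is the matching loss of the identity, so the failure occurs already in the simplest case of generalized linear regression.

Our lower bounds do not cover dimension one, and we do not claim that the exponent $9/2$ in Theorem 4 is optimal. On a cube of fixed dimension $n\ge2$, a lookahead $k\ge2$ with logarithmic relative loss must be at least $T^{1/9-o(1)}$. It remains open whether it must be nearly linear in $T$.
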